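\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\TV}{D_{\mathrm{TV}}}

\title{Equal-Weight Gaussian Mixtures: A Short Proof of Conditional Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures can approximate complicated conditional densities even when only their means depend on the input. Tekriwal, Risser, Luo and Noack proved that equal weights, one shared variance and continuous means suffice for uniform approximation in total variation over a compact input set. We give a short, self-contained proof of their result at full strength. With $K$ components, we take the variance to be $1/K$ and the $k$-th mean to be the solution $t$ of $KF_x(t)+\Phi(t)=k$, where $F_x$ is the target distribution function and $\Phi$ is the standard normal one. Counting the integers in an interval bounds the mixture from below, and Fatou's lemma and dominated convergence finish the proof. No covering, partition of unity, weak convergence or optimal transport is needed.
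\end{abstract}

\section{Introduction}

Finite Gaussian mixtures are a standard model for multimodal conditional distributions. In the Generalized Gaussian Mixture Process (GGMP) of \citet{ggmp}, each component mean is a function of the input, learned by Gaussian process regression. The main theoretical result of that paper, its Proposition~1, says that varying the means is enough: mixtures with equal weights and a shared variance approximate every jointly continuous, uniformly tight conditional density on $\mathbb R$, uniformly over a compact set of inputs.

The difficulty is the continuity of the means. At a single input it is natural to place the components at quantiles of the target, but quantiles can jump as the input moves. The original proof gets around this by building mixtures at finitely many inputs and blending them. Blending makes the weights unequal, so a second approximation is needed to equalize them.

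In this paper, we define the means at all inputs by one equation. Our contributions are the following.

\begin{itemize}
\item We prove the proposition in three short steps: the means are continuous, the mixture satisfies a pointwise lower bound, and this bound forces uniform convergence. The only parameter is $K$, and no approximation theorem is quoted.

\item The proof gives a little more than the original statement. The approximants are explicit, they work for every sufficiently large $K$, and their means never meet. The tightness hypothesis is not used.
\end{itemize}

\section{Related Work}

\subsection{Mixtures with input-dependent means}

The only earlier proof of the full statement known to us is that of \citet[Appendix~B.1]{ggmp}. It already uses quantiles, Gaussian smoothing and Scheff\'e's lemma, and we compare it with ours in Section~\ref{sec:comparison}. The closest older work is that of \citet[Section~5]{norets}, who treats normal mixtures with flexible means and input-independent weights and variances by way of conditional quantiles. His result concerns the Kullback--Leibler divergence averaged over inputs, and it requires uniform upper and lower bounds on differences of quantiles, so it does not give the statement proved here. We follow Norets both in working with conditional quantiles and in bounding the mixture from below only. \citet{pati} study support and posterior consistency for related Bayesian mixtures.

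\subsection{Quantile discretization and kernel smoothing}

Equal-weight discretization of a distribution on the line through its quantile function is classical; see \citet{xu} for a systematic treatment. Mixing in a positive density to make a distribution function invertible is also a standard device. Our passage from interval counts to kernel averages is a one-sided form of Koksma's inequality \citep[Chapter~2]{kuipers}, and the same principle underlies the consistency proof for kernel density estimators in \citet{nadaraya}. The passage from pointwise bounds to total variation is the argument of \citet{scheffe}. We claim none of these tools as new, and we prove the forms that we use. Our contribution is to combine them so that a single construction gives continuity, equal weights and uniform accuracy together.

\section{Approach}

\subsection{Construction and Universality}

Let $p^*(y\mid x)$ be a conditional density on $\mathbb R$. Write $p_x:=p^*(\cdot\mid x)$ and $F_x(t):=\int_{-\infty}^t p_x$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\TV(f,g):=\frac12\int|f-g|$. For an integer $K\ge1$, the function
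\[
H_x(t):=KF_x(t)+\Phi(t)
\]
is continuous and strictly increasing, and it maps $\mathbb R$ onto $(0,K+1)$. We may therefore define
\begin{equation}
\mu_k(x):=H_x^{-1}(k)\quad(k=1,\ldots,K),
\qquad
q_K(y\mid x):=\frac1K\sum_{k=1}^K\mathcal N\big(y\mid\mu_k(x),\,1/K\big).
\label{eq:construction}
\end{equation}
The dependence of $H_x$ and $\mu_k$ on $K$ is suppressed. By construction, $\mu_1(x)<\cdots<\mu_K(x)$.

\begin{proposition}[Explicit universal approximation]
\label{prop:main}
Suppose that $\mathcal X\subset\mathbb R^d$ is compact and that the conditional density $p^*(y\mid x)$ is jointly continuous on $\mathcal X\times\mathbb R$. Then, for each $K$, the functions $\mu_1,\ldots,\mu_K$ in \eqref{eq:construction} are continuous on $\mathcal X$, and
\[
\lim_{K\to\infty}\ \sup_{x\in\mathcal X}\ \TV\big(p^*(\cdot\mid x),\,q_K(\cdot\mid x)\big)=0.
\]
\end{proposition}

In particular, for every $\epsilon>0$, any sufficiently large $K$ gives a mixture with weights $1/K$, continuous means and shared variance $\sigma^2=1/K$ whose uniform error is less than $\epsilon$. This is Proposition~1 of \citet{ggmp}.\footnote{That statement also assumes that $\{p_x\}_{x\in\mathcal X}$ is uniformly tight. This follows from the other hypotheses. By Step~1 of our proof, the tail mass $1-F_x(R)+F_x(-R)$ is continuous in $x$. It decreases to zero as $R\to\infty$, and so it does so uniformly by Dini's theorem.}

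The complete proof is in Appendix~\ref{app:proof}. It rests on the observation that every interval receives its proper share of the $K$ means, short by at most one. The mixture therefore cannot fall much below the target. Since both integrate to one, this is all that total variation requires.

\subsection{Why the Term $\Phi$ Is Needed}

Let $\psi$ be a continuous density supported on $[0,1]$, and consider
\[
p_x(y)=x\,\psi(y)+(1-x)\,\psi(y-2),\qquad x\in[0,1].
\]
For any $u\in(0,1)$, the $u$-quantile of $p_x$ is at least $2$ when $x<u$ and at most $1$ when $x>u$. Thus every conditional quantile is discontinuous. On the gap $[1,2]$, however, $H_x(t)=Kx+\Phi(t)$. The $k$-th mean in \eqref{eq:construction} therefore crosses the gap continuously, along the curve $\Phi^{-1}(k-Kx)$. Since $\Phi(2)-\Phi(1)<1$, the components cross one at a time.

\section{Discussion and Conclusion}

\subsection{Comparison with the original proof}
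\label{sec:comparison}

The proof of \citet{ggmp} chooses in turn a tail cutoff, a covering radius, a finite cover, a variance, a number of quantiles, a partition of unity and a final number of components. It divides the error among four approximations. The present proof has one sequence of approximants and one estimate, inequality~\eqref{eq:lower}. Table~\ref{tab:comparison} shows what replaces each part.

\begin{table}[h]
\centering
\small
\begin{tabular}{p{0.17\linewidth}|p{0.44\linewidth}|p{0.27\linewidth}}
\hline
Task & \citet{ggmp} & This paper\\
\hline
Continuity in $x$ & Partition of unity, then averages over windows of cumulative weight & Monotonicity of $H_x$\\
Discretization & Quantiles at each center, weak convergence, Scheff\'e's lemma & Counting integers\\
Smoothing & $L^1$ approximate-identity theorem & Fatou and Scheff\'e\\
Equal weights & Second discretization, a coupling, a $W_1$ bound, a Gaussian Lipschitz estimate & Hold by definition\\
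Uniformity in $x$ & Tightness, uniform continuity, finite cover & A convergent subsequence\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

\subsection{Limitations and future directions}

Like the original result, Proposition~\ref{prop:main} concerns scalar outputs. Our construction uses the order of $\mathbb R$, so vector outputs would need a further argument. The proposition also describes only what the model class can represent. It does not show that a GGMP fitted to data converges to the target.

\subsection{Summary}

Adding $\Phi$ to $KF_x$ makes the quantiles continuous in the input, while leaving each interval short by at most one component. Uniform approximation by equal-weight, shared-variance Gaussian mixtures follows from this count and the basic convergence theorems for integrals.

\appendix

\section{Proof of Proposition~\ref{prop:main}}
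\label{app:proof}

\begin{proof}
We first recall Scheff\'e's argument. For probability densities $f,f_1,f_2,\ldots$ on $\mathbb R$,
\begin{equation}
\liminf_{n}f_n\ge f\ \text{ pointwise}
\quad\Longrightarrow\quad
\TV(f,f_n)=\int(f-f_n)^+\to0.
\label{eq:scheffe}
\end{equation}
The equality holds because $\int(f-f_n)=0$, and the limit is dominated convergence with majorant $f$.

\medskip
\noindent\textbf{Step 1 (Continuity of the means).}
If $x_n\to x$, then $p_{x_n}\to p_x$ pointwise, so \eqref{eq:scheffe} gives $|F_{x_n}(t)-F_x(t)|\le\TV(p_x,p_{x_n})\to0$. Hence $x\mapsto H_x(t)$ is continuous for each $t$, and the sets
\[
\{x:\mu_k(x)<t\}=\{x:H_x(t)>k\},
\qquad
\{x:\mu_k(x)>t\}=\{x:H_x(t)<k\}
\]
are open in $\mathcal X$. Thus $\mu_k$ is continuous.

\medskip
\noindent\textbf{Step 2 (Lower bound by counting).}
The means lying in an interval $I=[a,b]$ correspond one-to-one to the integers in $[H_x(a),H_x(b)]\subset(0,K+1)$. The latter interval has length at least $K\int_Ip_x$, so it contains at least $K\int_Ip_x-1$ integers. That is,
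\begin{equation}
\frac1K\sum_{k=1}^K\mathbf 1_I\big(\mu_k(x)\big)\ \ge\ \int_Ip_x-\frac1K.
\label{eq:count}
\end{equation}
Fix $y$ and put $g(t):=\mathcal N(y\mid t,1/K)$, whose maximum is $M=\sqrt{K/(2\pi)}\le\sqrt K$. For $0<s<M$, the set $I_s:=\{t:g(t)\ge s\}$ is a compact interval, and $g=\int_0^M\mathbf 1_{I_s}\,ds$. Applying \eqref{eq:count} to $I_s$ and integrating over $s$ gives $q_K(y\mid x)\ge\int g(t)\,p_x(t)\,dt-M/K$. Substituting $t=y+z/\sqrt K$, we obtain, for all $x$ and $y$,
\begin{equation}
q_K(y\mid x)\ \ge\ \int p_x\Big(y+\frac z{\sqrt K}\Big)\,\varphi(z)\,dz-\frac1{\sqrt K}.
\label{eq:lower}
\end{equation}

\medskip
\noindent\textbf{Step 3 (Uniform convergence).}
Suppose that the asserted limit fails. Then there are $\epsilon>0$, integers $K_n\to\infty$ and points $x_n\in\mathcal X$ such that the densities $f_n:=q_{K_n}(\cdot\mid x_n)$ satisfy $\TV(p_{x_n},f_n)\ge\epsilon$ for all $n$. By compactness, we may assume that $x_n\to x\in\mathcal X$. Joint continuity gives $p_{x_n}(y+z/\sqrt{K_n})\to p_x(y)$ for all $y$ and $z$, so \eqref{eq:lower} and Fatou's lemma yield
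\[
\liminf_n f_n(y)\ \ge\ \int p_x(y)\,\varphi(z)\,dz=p_x(y)
\qquad\text{for every }y.
\]
By \eqref{eq:scheffe}, both $f_n$ and $p_{x_n}$ converge to $p_x$ in total variation. Hence $\TV(p_{x_n},f_n)\to0$, a contradiction.
\end{proof}

\end{document}
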